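# Forgetting the Opponent's Bids: Bounded Recall Suffices in Bluff and Other Ladder Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees for Counterfactual Regret Minimization (CFR) under imperfect recall do not let a player forget informative actions of the opponent. In Bluff (Liar's Dice), however, remembering only the last few bids works well, and Lanctot et al. (2012) left open whether any theorem covers this case. We prove one for a class of bidding games whose bids lie on $s$ monotone ladders. In these games, remembering the last $r$ bids costs $O(s/r)$ against an opponent with perfect recall, regardless of the number of hands or bids, and this rate is optimal. CFR in the abstract game, followed by one post-processing pass, attains the bound. We then show that Bluff can be solved to any fixed accuracy in an abstraction whose size does not depend on the number of dice. This gives an efficient polynomial-time approximation scheme for a game whose tree is exponentially large.

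## 1 Introduction

Large games of imperfect information are often solved in an abstraction, where a player treats many situations as one. The greatest savings come from forgetting, because the number of action sequences grows exponentially with the length of play. The opponent's actions are also a player's evidence about the opponent's private information, so forgetting them is risky.

CFR (Zinkevich et al., 2008) is the standard learning algorithm for such games, and its original analysis assumes perfect recall. Without perfect recall, optimal play is NP-hard to compute (Koller and Megiddo, 1992). Even an exact solution of an abstraction can do badly in the full game (Waugh et al., 2009). Lanctot et al. (2012) identified the *well-formed* and *skew well-formed* games, in which CFR has a full-game regret bound, and Kroer and Sandholm (2016) relaxed their condition on chance. Both works require merged information sets to agree on the opponent's actions. This is condition (iii) of Lanctot et al.

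Practice suggests that this condition is too strict. Neller and Hnath (2011) approximately solved Dudo, a version of Bluff, using only the most recent bids. Lanctot et al. measured small full-game regret for such abstractions and asked whether condition (iii) could be relaxed. Recent agents for related games are still assessed by experiment (Dewey et al., 2026). Finite-window guarantees are known under filter stability, where old observations lose their influence on beliefs (Kara and Yüksel, 2022; Sang and Maheshwari, 2026). They do not apply to Bluff, where the dice stay fixed and the first bid can remain informative until the end.

In this paper, we define *ladder games*, a class that contains Bluff, and prove three results.

1. With $s$ ladders, the worst-case cost of remembering only the last $r\ge s$ bids is $\Theta(s/r)$.
2. CFR in this abstraction, followed by an operation that we call *lifting*, finds strategies with that guarantee in the full game.
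3. Bluff with six-sided dice has $\varepsilon$-optimal strategies given by tables with $2^{O(1/\varepsilon^2)}$ entries, however many dice are in play.

To our knowledge, these are the first such guarantees for the last-$r$-bids abstraction, and they give the first polynomial-time approximation scheme for Bluff.

## 2 Background

A **bidding game** $\Gamma$ has two players. Chance deals a private hand $x$ to player 1 and, independently, a private hand $y$ to player 2, both from finite sets. Player $i$ has a finite set $B_i$ of **bids**, and $n=|B_1|+|B_2|$. An acyclic relation $\to$ lists the legal moves: $\emptyset\to b$ means that the opener may start with $b$, and $d\to b$ means that $b$ may follow the other player's bid $d$.

After the opening bid, the players alternate. A player facing $d$ either **raises** to some $b$ with $d\to b$ or **challenges**. All moves are public. When a bid $b$ is challenged, the game ends. The bidder receives $c_b(x,y)\in[0,1]$ and the challenger receives $1-c_b(x,y)$.

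An information set consists of a hand and a sequence of bids. Strategies are behavioral, and $u_i$ denotes expected utility. Since $\Gamma$ has perfect recall, we may also describe its strategies using private randomness and memory (Kuhn, 1953). The **guarantee** of a strategy is
$$G(\sigma_i)=\min_{\sigma_{-i}}u_i(\sigma_i,\sigma_{-i}).$$
The values $v_i=\max_{\sigma_i}G(\sigma_i)$ sum to one, and $\sigma_i$ is **$\varepsilon$-optimal** if $G(\sigma_i)\ge v_i-\varepsilon$.

A strategy is **$k$-short** if it makes at most $k$ bids whatever the opponent does. We write $G_k(\sigma_i)$ for the guarantee of $\sigma_i$ against $k$-short opponents only, so $G_k\ge G$.

In the **last-$r$ abstraction** $\Gamma^r$, a player sees only their own hand and the last $r$ bids. An information set with fewer than $r$ bids is **shallow**, and it is not merged with any other. If $r\ge 2k+2$, a $k$-short strategy acts only at shallow information sets, so it can be played in $\Gamma^r$.

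## 3 Example: Bluff

We consider one round of **Bluff**. The players privately roll $D_1$ and $D_2$ fair dice with $s\ge3$ faces, and $N=D_1+D_2$. Face $s$ is wild. Let $x_f$ and $y_f$ count each player's dice that show $f$ or the wild face. We identify hands with these count vectors and put $z_f=x_f+y_f$.

The bid $(q,f)$, where $1\le q\le N$, claims that $z_f\ge q$. Bids are ordered by quantity and then by face. Any bid may open, and any higher bid is a legal raise. A challenged bidder receives 1 if the claim is true and 0 otherwise.

There are $2^{sN}-1$ nonempty bid sequences. Once the window is shorter than the game, the last-$r$ abstraction merges sequences in which the opponent made different bids, which breaks condition (iii).

## 4 Counterfactual Regret Minimization

The **counterfactual value** $v_i(\sigma,I)$ is player $i$'s expected utility at information set $I$, weighted by the probability that chance and the opponent play to reach $I$. Let $\sigma_{I\to a}$ be the profile $\sigma$ changed to play $a$ at $I$. Over profiles $\sigma^1,\dots,\sigma^T$, CFR accumulates
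$$R_i^T(I,a)=\sum_{t=1}^T\big(v_i(\sigma^t_{I\to a},I)-v_i(\sigma^t,I)\big)$$
and plays in proportion to the positive parts of these sums (Hart and Mas-Colell, 2000). When counterfactual values lie in $[0,1]$ and there are at most $n$ actions, this rule ensures, against any opponent, that
$$R_i^T(I,a)\le\sqrt{nT}.\tag{1}$$

Under perfect recall, telescoping along player $i$'s decisions gives, for every strategy $\sigma_i'$,
$$\sum_{t=1}^T\big(u_i(\sigma_i',\sigma^t_{-i})-u_i(\sigma^t)\big)=\sum_I\pi_i^{\sigma'}(I)\sum_a\sigma_i'(I,a)R_i^T(I,a).\tag{2}$$
Here $\pi_i^{\sigma'}(I)$ is player $i$'s own probability of playing to $I$. Equations (1) and (2) underlie the bound of Zinkevich et al. (2008). When CFR runs in $\Gamma^r$, equation (1) controls only the shallow terms of the full-game sum (2).

## 5 CFR with Bounded Recall

We first show that in ladder games the shallow terms are all that we need. We then use this result to remove the number of dice from the size of an abstraction of Bluff.

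### 5.1 Ladder Games

**Definition 1.** Player $i$ **has $s$ ladders** if $B_i$ can be partitioned into $s$ totally ordered sets such that, whenever $b<b'$ lie in the same set:

- **(L1)** $c_b(x,y)\ge c_{b'}(x,y)$ for all $x,y$;
- **(L2)** $d\to b$ implies $d\to b'$, including when $d=\emptyset$;
- **(L3)** $b'\to d$ implies $b\to d$.

An **$s$-ladder game** is a bidding game in which both players have $s$ ladders.

Thus a higher rung is harder to defend, a player may always jump to it, and doing so can only remove replies from the opponent. Nothing is assumed about how different ladders compare. Bluff is an $s$-ladder game with one ladder for each face.

Our main tool turns a strategy that withstands short opponents into a short strategy that withstands every opponent. Full proofs are in the appendices.

**Theorem 1.** *Suppose that player $i$ has $s$ ladders. For every strategy $\sigma_i$ and every $k\ge1$, there is a $k$-short strategy $\hat\sigma_i$, the **lift** of $\sigma_i$, such that*
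$$G(\hat\sigma_i)\ge G_k(\sigma_i)-\frac{4s}{k}.$$
*In particular, $\Gamma^r$ contains a $(4s/k)$-optimal strategy of the full game whenever $r\ge2k+2$.*

**Proof sketch.** After each of its bids, $\sigma_i$ secures some payoff against each opposing hand. The *safety* of a bid measures how nearly these payoffs would be met if that bid were challenged now. The lift simulates $\sigma_i$, but replaces each bid by the highest rung of the same ladder whose safety is at least $1-\varepsilon$. This costs at most $\varepsilon$, and the cost is paid only once, because a challenge ends the game.

The next rung now has safety below $1-\varepsilon$. Before $\sigma_i$ can use that ladder again, this safety must return to 1. Safety is a nonnegative supermartingale, so each ladder allows only $O(1/\varepsilon)$ such returns in expectation. Increasing $\varepsilon$ as the $k$th bid approaches gives the stated bound. ∎

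We now apply the theorem to CFR. Let $M$ be the number of shallow information sets, and put $\rho_T=M\sqrt{n/T}$.

**Theorem 2.** *Let $\Gamma$ be an $s$-ladder game and let $r\ge2k+2$.*

*(a) If player $i$ runs CFR in $\Gamma^r$, then against any sequence of full-game opponent strategies,*
$$\frac1T\sum_{t=1}^Tu_i(\sigma^t)\ge v_i-\frac{4s}{k}-\rho_T.$$

*(b) If both players run CFR in $\Gamma^r$, then the lifts of their average strategies are $(8s/k+2\rho_T)$-optimal in $\Gamma$.*

The proof does not depend on the play at merged information sets. We may therefore force a challenge there and avoid traversing the rest of the tree.

**Corollary 1.** *In an $s$-ladder game with rational data, $\varepsilon$-optimal strategies can be computed in time $n^{O(s/\varepsilon)}$ times a polynomial in the input size.*

### 5.2 Bluff with Many Dice

In Bluff, Corollary 1 leaves a table of size $(sN)^{O(s/\varepsilon)}$. The dependence on $N$ can be removed by also grouping hands and quantities.

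**Theorem 3.** *For all $D_1,D_2$ and $\varepsilon\in(0,1)$, each player in Bluff has an $\varepsilon$-optimal strategy that makes $O(s/\varepsilon)$ bids and is given by a table with $s^{O(s^2/\varepsilon^2)}$ entries. The table is indexed by a bucket of hands and a sequence of rounded bids. It can be computed in time $s^{O(s^2/\varepsilon^2)}N^{O(s)}$.*

**Proof sketch.** Rounding is dangerous because a single die can decide a challenge, and an opponent might steer play toward such close calls. We show that this can be prevented.

First, if claims are judged with a tolerance of one die, a player loses nothing by always naming the lowest legal quantity on the chosen face. Lifting this strategy limits it to $k$ bids. Against a fixed opposing hand and pure strategy, the game can then end in at most $2s^k$ ways, and each of them is unlikely to be a close call. Hence the value barely changes if all calls within a small multiple of $\sqrt N$ are decided against the player. This margin absorbs the rounding. ∎

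**Remarks.** The use of one secured payoff per opposing hand is familiar from repeated games with incomplete information (Aumann and Maschler, 1995) and from subgame re-solving (Burch et al., 2014). Our potential function is a form of Doob's (1953) upcrossing argument. The new step is to overbid so that every further bid requires an upcrossing.

Some benchmarks fix the number of dice and increase the number of faces. That case is simpler: Appendix A shows that plain truncation loses at most $2N/k$. Bluff therefore has a polynomial-time approximation scheme whenever either $s$ or $N$ is fixed.

These bounds are asymptotic. Their constants are too large to predict the errors that Lanctot et al. measured with four dice.

## 6 Discussion

We now ask which parts of Theorems 1 and 2 could be strengthened. The rate in Theorem 1 cannot, even for strategies that play long games and encode information in their own bids.

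**Theorem 4.** *For all $r\ge s\ge1$, there is a bidding game in which player 1 has $s$ ladders and every behavioral strategy $\sigma_1$ of $\Gamma^r$ satisfies*
$$G(\sigma_1)\le v_1-\frac{s}{1440\,r}.$$

Theorem 2(a) compares the learner with the value of the game. The bounds for well-formed games compare it with the best full-game strategy in hindsight, and that comparison is impossible here. Consider the one-ladder game with bids $1,\dots,2r+5$, where any higher bid is a legal raise and player 1 wins only by challenging $2r+5$. For $j\in\{1,2\}$, player 2's strategy $\tau^j$ opens with $j$ and expects the bids $3,4,\dots,2r+2$ in turn. If player 1 then bids $2r+2+j$, she bids $2r+5$. She challenges any departure from this script.

For $r\ge2$, both strategies belong to $\Gamma^r$. With perfect recall, player 1 beats both. In $\Gamma^r$, he has forgotten $j$ by the time he needs it. If $j$ is drawn uniformly on each iteration, every learner in $\Gamma^r$ has expected average regret at least $1/2$.

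Finally, Theorem 1 needs independent hands. Give player 1 independent uniform passwords $x_1,\dots,x_L\in\{1,\dots,L\}$. Give player 2 an independent uniform number $u\in\{1,\dots,L\}$ together with $x_1,\dots,x_{u-1}$. Player 1 opens, and his bids $a_1<\dots<a_L$ form one ladder, with $a_t$ winning a challenge exactly when $t\le u$. Player 2's bid $(t,p)$ lies between $a_t$ and $a_{t+1}$, and wins a challenge exactly when $t<u$ and $p=x_t$.

Player 1 wins with probability at least $1-1/L$ by opening with $a_1$, answering $(t,x_t)$ with $a_{t+1}$ when $t<L$, and challenging otherwise. Now let player 2 answer $a_t$ with $(t,x_t)$ when $t<u$ and challenge otherwise. Player 1 wins only by bidding exactly $a_u$, which a $k$-short strategy does with probability at most $k/L$.

## 7 Conclusion

In ladder games, a window of $r$ bids costs $\Theta(s/r)$ in the worst case, and CFR with lifting attains this rate. The reason is that a player who may jump can end the bidding, at small cost, before anything leaves the window. For Bluff, this leads to near-optimal abstractions whose size is independent of the number of dice. We do not know whether the average strategies of CFR satisfy Theorem 2(b) without lifting, or whether Bluff can be solved in time polynomial in both $N$ and $1/\varepsilon$.

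## Appendix A

Here we prove Theorems 1 and 2 and Corollary 1. We begin with an observation: along any legal sequence, a player's bids on one ladder strictly increase. Indeed, if $b'\to d\to\dots\to b$ with $b\le b'$, then (L3) gives $b\to d$, which contradicts acyclicity.

Fix a strategy $\sigma$ of player 1. For $1\le t\le k$, let $H_t$ be the set of sequences $h$ that end with his $t$th bid and have positive weight
$$m(h)=\sum_x\Pr(x)\,\pi_1^\sigma(x,h).$$
Write $b(h)$ for the last bid of $h$, and put $p_h(x)=\Pr(x)\pi_1^\sigma(x,h)/m(h)$. By independence, $p_h$ is the conditional law of $x$ at $h$, whatever player 2's hand and strategy. For every $b\in B_1$, define
$$c_b(h,y)=\sum_xp_h(x)c_b(x,y).$$

Let $t<k$ and $b(h)\to d$. The **children** of $(h,d)$ are the sequences $h'=hdb$ in $H_{t+1}$. Sums over $h'$ will range over these children. Put $\lambda(h')=m(h')/m(h)$ and $\Lambda=\sum_{h'}\lambda(h')$. Then
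$$\sum_{h'}\lambda(h')p_{h'}(x)\le p_h(x)\quad\text{for all }x.\tag{3}$$
The strategy $\sigma$ challenges $d$ with probability $1-\Lambda$. Let $\chi(h,d,y)\in[0,1-\Lambda]$ be the contribution of this challenge to player 1's expected utility.

Define $w(h,y)=c_{b(h)}(h,y)$ on $H_k$. For $t<k$, define
$$w(h,y)=\min\Big\{c_{b(h)}(h,y),\ \min_{d:\,b(h)\to d}\Big[\chi(h,d,y)+\sum_{h'}\lambda(h')w(h',y)\Big]\Big\}.\tag{4}$$
This is the payoff that $\sigma$ secures against hand $y$ if player 2 must challenge the $k$th bid. The **safety** of any bid $b\in B_1$ at $h$ is
$$S_b(h)=\min\Big\{1,\ \min_y\big[1-w(h,y)+c_b(h,y)\big]\Big\}\in[0,1].$$

**Lemma A.** *We have $S_{b(h)}(h)=1$, and $S_b(h)$ is nonincreasing along each ladder. If $h\in H_t$, $t<k$, and $b(h)\to d$, then for every $b\in B_1$,*
$$\sum_{h'}\lambda(h')S_b(h')\le S_b(h).$$

**Proof.** The first claim follows from the definition of $w$, and the second from (L1). For the third, (4) and $\chi\le1-\Lambda$ give
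$$\sum_{h'}\lambda(h')\big(1-w(h',y)\big)\le1-w(h,y).$$
Equation (3) gives $\sum_{h'}\lambda(h')c_b(h',y)\le c_b(h,y)$. Adding these, the sum in the lemma is at most $1-w(h,y)+c_b(h,y)$ for every $y$. It is also at most 1. ∎

**The lift.** Put $\varepsilon_t=2s/(2s+k-t)$, so that $\varepsilon_k=1$. For $h\in H_t$, let $\beta(h)$ be the highest rung on the ladder of $b(h)$ whose safety at $h$ is at least $1-\varepsilon_t$. By Lemma A, it exists and $\beta(h)\ge b(h)$.

The lift runs $\sigma$ on a private sequence, into which it copies player 2's bids. When $\sigma$ challenges, so does the lift. When $\sigma$ makes a bid and produces the private sequence $h$, the lift announces $\beta(h)$. After $k$ bids, it challenges any raise. Its announcements are legal by (L2), and player 2's replies are legal in the private sequence by (L3).

Call $h$ **live** if it can arise as the private sequence. For live $h$ and a ladder $f$, let $\nu_f(h)$ be the lowest rung of $f$ above all rungs of $f$ announced so far, including the announcement at $h$. Define
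$$\Psi(h)=\sum_fS_{\nu_f(h)}(h)\in[0,s],$$
where a ladder with no remaining rung contributes zero.

**Lemma B.** *If $h\in H_t$ is live, $t<k$, and $\beta(h)\to d$, then*
$$\sum_{h'}\lambda(h')\big(\Psi(h')+\varepsilon_{t+1}\big)\le\Psi(h).$$

**Proof.** Fix a child $h'$, and let $f'$ be the ladder of $b(h')$. The announced sequence followed by $d$ and $b(h')$ is legal. Our first observation therefore shows that $\nu_{f'}(h)$ exists and $\nu_{f'}(h)\le b(h')$. By Lemma A, $S_{\nu_{f'}(h)}(h')=1$.

On the other hand, $\nu_{f'}(h')$ either lies above $\beta(h')$ or does not exist. So $f'$ contributes at most $1-\varepsilon_{t+1}$ to $\Psi(h')$. On the other ladders, $\nu_f(h')=\nu_f(h)$. Hence
$$\Psi(h')+\varepsilon_{t+1}\le\sum_fS_{\nu_f(h)}(h').$$
Multiply by $\lambda(h')$, sum over the children, and apply Lemma A to each bid $\nu_f(h)$. ∎

**Proof of Theorem 1.** Fix a hand $y$ and a pure strategy $\tau$ of player 2. The announced sequence is a function of the private sequence, so the conditional law of $x$ at a reached private sequence $h$ is still $p_h$. Let $U(h)$ be the lift's conditional expected utility there. We prove by backward induction that, for reached $h\in H_t$,
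$$w(h,y)-U(h)\le\varepsilon_t\big(1+\Psi(h)/s\big).\tag{5}$$

For $t=k$, the right side is at least 1. Let $t<k$. If $\tau$ challenges, then $U(h)=c_{\beta(h)}(h,y)\ge w(h,y)-\varepsilon_t$ by the choice of $\beta(h)$.

If $\tau$ raises to $d$, then $U(h)=\chi(h,d,y)+\sum_{h'}\lambda(h')U(h')$. Write $\delta=\varepsilon_{t+1}$ and $\Psi=\Psi(h)$. Then
$$
\begin{aligned}
w(h,y)-U(h)&\le\delta\sum_{h'}\lambda(h')\big(1+\Psi(h')/s\big)&&\text{by (4) and induction}\\
&\le\delta\big(\Lambda(1-\delta/s)+\Psi/s\big)&&\text{by Lemma B}\\
&\le\delta\big(1-\delta/s+\Psi/s\big)&&\text{since }\Lambda\le1,\ \delta\le s\\
&\le\delta\big(1-\tfrac{\delta}{2s}\big)\big(1+\Psi/s\big)&&\text{since }\Psi\le s.
\end{aligned}
$$
Writing $\delta=2s/j$, we have $\delta(1-\frac{\delta}{2s})=2s(j-1)/j^2\le2s/(j+1)=\varepsilon_t$. This proves (5).

At $H_1$, the loss is thus at most $2\varepsilon_1\le4s/k$. Let $\tau'$ open as $\tau$ does if player 2 is the opener, follow the minimizers in (4), and challenge everywhere else. Then $\tau'$ is $k$-short, and the payoff of $\sigma$ against it from $h\in H_1$ is $w(h,y)$. Before player 1's first bid, $\sigma$ and $\hat\sigma$ agree. Averaging over $y$ gives
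$$u_1(\hat\sigma,\tau)\ge u_1(\sigma,\tau')-4s/k\ge G_k(\sigma)-4s/k.$$
The last claim of the theorem follows by lifting an optimal strategy. ∎

**Proof of Theorem 2.** Let $\bar u_i$ be player $i$'s average utility. If $\sigma_i'$ is $k$-short, only shallow information sets have positive weight in (2). Their regrets are the same in $\Gamma$ and $\Gamma^r$, so (1) gives
$$\frac1T\sum_tu_i(\sigma_i',\sigma^t_{-i})\le\bar u_i+\rho_T.\tag{6}$$
Taking $\sigma_i'$ to be the lift of an optimal strategy proves (a).

For (b), let $\bar\sigma_i$ be the usual average strategy, with iterations weighted by the player's own reach probabilities. Against a $k$-short opponent, it acts only at shallow information sets, so its utility is the average of the utilities of the $\sigma_i^t$. Applying (6) to the opponent gives $G_k(\bar\sigma_i)\ge\bar u_i-\rho_T$. Since $\bar u_1+\bar u_2=1$, Theorem 1 shows that the guarantees of the two lifts sum to at least $1-8s/k-2\rho_T$. Each guarantee is at most the corresponding value, and the values sum to one. ∎

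**Proof of Corollary 1.** Force a challenge after $2k+2$ bids, and solve the resulting perfect recall game by the sequence-form linear program, in time polynomial in its size (Koller et al., 1994). Its optimal strategies satisfy $G_k(\sigma_1)+G_k(\sigma_2)\ge1$. As above, their lifts are $(8s/k)$-optimal.

Equation (4) and the bids $\beta(h)$ are computed in one pass over the truncated tree. The lift's probability of playing to an announced sequence is a sum over the private sequences that produce it, which gives its behavioral form. Take $k=\lceil8s/\varepsilon\rceil$. ∎

**Few dice.** In Bluff, let $\sigma^{[k]}$ follow $\sigma$ for $k$ bids and then challenge. Given $\tau$ and $t\le k$, let $\tau_t$ follow $\tau$ but challenge player 1's $t$th bid. Then
$$G_k(\sigma)\le u_1(\sigma,\tau_t)\le u_1(\sigma^{[k]},\tau)+\Pr\nolimits_{\sigma,\tau}(\text{his $t$th bid is made and is true}).$$
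The bids in a play are distinct, and the expected number of true claims is $\sum_f\mathbb E z_f<2N$. Averaging over $t$ gives $G(\sigma^{[k]})\ge G_k(\sigma)-2N/k$. This inequality can replace Theorem 1 in the two preceding proofs.

## Appendix B

Here we prove Theorem 3. For an integer $W$, let $\Gamma(W)$ be Bluff with a tolerance of $W$ in favor of player 1:

- if his bid $(q,f)$ is challenged, he wins when $z_f\ge q-W$;
- if he challenges $(q,f)$, he wins when $z_f<q+W$.

This is an $s$-ladder game. Its value $v(W)$ for player 1 is nondecreasing in $W$, and $\Gamma(0)$ is Bluff.

**Lemma C.** *For all integers $W\ge0$ and $k\ge1$,*
$$v(W)-v(-W)\le\frac{4s}{k}+2s^k(2W+1)\sqrt{2s/N}.$$

**Proof.** Exchanging the players' names leaves the left side unchanged, so assume that $D_1\ge N/2$. Let $\sigma$ be optimal in $\Gamma(W)$.

*Step 1: minimal raises.* Define $\sigma'$ as follows. It runs $\sigma$ privately, and calls the latest bid of $\sigma$ its *intended bid* $b=(q,f)$. On its first turn, or when the opponent's latest bid $d$ exceeds $b$, it passes $d$ (if any) to $\sigma$. It then challenges if $\sigma$ does, and otherwise updates $b$. When $d\le b$, it keeps $b$.

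Unless it has challenged, $\sigma'$ announces the lowest legal bid on face $f$. The announced quantity is at most $q+1$. If no such bid exists, then $d=b=(N,f)$. In that case $\sigma'$ challenges, and this wins in $\Gamma(W+1)$.

Fix an opposing hand and pure strategy. The private sequence determines the real one. It also determines whether the opponent will challenge or raise above the intended bid, and to which bid. This defines an opponent for $\sigma$, where we count the exceptional case above as a challenge.

If $\sigma$ wins against this opponent in $\Gamma(W)$, then $\sigma'$ wins in $\Gamma(W+1)$. Indeed, either both challenge the same bid, or the extra unit of tolerance covers the announced quantity, or the exceptional case occurs. Thus $\sigma'$ guarantees $v(W)$ in $\Gamma(W+1)$. After any sequence, its raises lie in a set of at most $s$ bids that does not depend on $x$.

*Step 2: few endings.* Let $\hat\sigma$ be the lift of the behavioral form of $\sigma'$ in $\Gamma(W+1)$. It guarantees $v(W)-4s/k$ there. Fix $y$ and a pure opposing strategy. Over all hands $x$ together, the lift can reach at most $s^t$ private sequences ending in its $t$th bid. Each of them determines the opponent's reply, and hence the only way the game can end before player 1 bids again. Including a challenge of the opening bid, there is a list of at most $\sum_{t=0}^ks^t\le2s^k$ possible endings, and this list does not depend on $x$.

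*Step 3: close calls.* An ending on face $f$ has different winners in $\Gamma(W+1)$ and $\Gamma(-W)$ for only $2W+1$ values of $x_f$. The variable $x_f$ is binomial with parameter $p\in\{1/s,2/s\}$, so $p(1-p)\ge2/(3s)$. On $[-\pi,\pi]$, its characteristic function has modulus at most $\exp(-2D_1p(1-p)\theta^2/\pi^2)$. Fourier inversion gives
$$\max_j\Pr(x_f=j)\le\sqrt{\frac{\pi}{8D_1p(1-p)}}\le\sqrt{2s/N}.$$
By a union bound over the list, playing $\hat\sigma$ in $\Gamma(-W)$ loses at most a further $2s^k(2W+1)\sqrt{2s/N}$. ∎

**Proof of Theorem 3.** It suffices to treat player 1, with either player opening. Put
$$\eta=\frac\varepsilon5,\qquad k=\Big\lceil\frac{4s}\eta\Big\rceil,\qquad g=\Big\lfloor\frac{\eta\sqrt N}{14s^k\sqrt{2s}}\Big\rfloor,\qquad R=\Big\lceil\sqrt{sN/\eta}\Big\rceil.$$
If $g=0$, then $N=s^{O(k)}$. The construction in Corollary 1 then gives a $2\eta$-optimal table with at most $(N+1)^s(sN+1)^{2k+2}=s^{O(k^2)}$ entries. So assume $g\ge1$. Lemma C yields
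$$v(-3g)\ge v(3g)-2\eta\ge v(0)-2\eta.\tag{7}$$

*The coarse game.* Call a hand **typical** if each of its counts is within $R$ of its mean. By Chebyshev's inequality, both hands are typical with probability at least $1-\eta$. Group typical hands into buckets by the vector $(\lfloor x_f/g\rfloor)_f$, and put all other hands into one extra bucket. Do the same for $y$.

Let $Q$ consist of $N$ and the multiples of $g$ in $[1,N]$ that lie within $2R+3g$ of some $\mathbb E z_f$. For $q\in Q$, let $q^-$ be its predecessor in $Q\cup\{0\}$.

In the coarse game $\bar\Gamma$, the hands are buckets and the quantities are restricted to $Q$. Player 1 wins exactly when both buckets are typical and the following holds for *all* pairs of hands in them:

- $z_f\ge q$, if his bid $(q,f)$ is challenged;
- $z_f\le q^-$, if he challenges $(q,f)$.

This is an $s$-ladder game. Since $R/g=s^{O(k)}$, it has $s^{O(k)}$ bids and $s^{O(sk)}$ buckets.

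*The value of $\bar\Gamma$ is at least $v(-3g)-\eta$.* Player 1 samples a hand from the conditional law on his bucket, follows an optimal strategy of $\Gamma(-3g)$, and rounds his quantities up to $Q$. Every reply is legal in the simulated game. Regard player 2's bucket as coming from a hand $y$. Suppose that both hands are typical and player 1 wins the simulation. Any other pair of hands in the same buckets has a total $z_f'$ within $2g$ of $z_f$.

If his simulated bid $(q,f)$ was challenged, then $z_f\ge q+3g$. The largest multiple $q^*$ of $g$ with $q^*\le z_f-2g$ belongs to $Q$ and satisfies $q\le q^*\le z_f'$. So his rounded bid wins.

If he challenged $(q,f)$, then $z_f<q-3g$. The smallest multiple $q^*$ of $g$ with $q^*\ge z_f+2g$ belongs to $Q$ and satisfies $z_f'\le q^*<q$. So $z_f'\le q^-$, and again he wins.

*Every strategy of player 1 in $\bar\Gamma$ guarantees at least as much in Bluff.* To use it, he looks up the bucket of his hand and rounds player 2's quantities up to $Q$. A rounded raise still exceeds his last bid, and a reply to it exceeds the real raise. Player 2 could imitate any real strategy in $\bar\Gamma$ by sampling a hand from her bucket and rounding her own bids. A win in $\bar\Gamma$ is a real win, because every quantity that rounds up to $q$ exceeds $q^-$.

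Finally, apply the construction in Corollary 1 to $\bar\Gamma$ with this $k$. It loses at most $8s/k\le2\eta$. By (7), the resulting strategy guarantees $v(0)-5\eta$ in Bluff. Since $s\le k$, its table has $s^{O(k^2)}$ entries. The bucket probabilities and coarse payoffs can be tabulated in time $N^{O(s)}$ times a polynomial in the size of $\bar\Gamma$, using numbers with $O(N\log s)$ bits. The time bound follows. ∎

## Appendix C

Here we prove Theorem 4. In the game below, one hand of player 2 punishes short play, and her other hands test whether player 1 remembers the opening bid. Put $L=2\lceil r/s\rceil$ and $J=72(sL+1)$.

**Hands.** Player 1 holds $*$ or $\circ$ with probability $1/3$ each, and each $i\in\{1,\dots,L\}$ with probability $1/(3L)$. With probability $1/2$, player 2 holds $y=0$. Otherwise she holds $(j,\theta)$, where $j$ is uniform in $\{1,\dots,J\}$ and $\theta$ is an independent bit with $\Pr(\theta=1)=2/3$.

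**Bids.** Player 1 has bids $a_{t,f}$ and player 2 has bids $d_{t,f}$, for $0\le t<L$ and $1\le f\le s$, and also for $(t,f)=(L,1)$. We call $t$ the level. The bid $d_{0,1}$ has one copy for each *announcement* $\omega\in\{0,1\}^J$. The bid $d_{L,1}$ has one copy for each *query* $j'\in\{1,\dots,J\}$. Player 2 also has bids $o,e_1,\dots,e_L$, which cannot be raised.

Player 2 opens with $o$ or an announcement. The legal raises, whenever the bids exist, are:

- $d_{t,f}\to a_{t',f}$ for $t'\ge t$;
- $a_{t,f}\to d_{t',f+1}$ for $t'\ge t$ and $f<s$;
- $a_{t,s}\to d_{t',1}$ and $a_{t,s}\to e_{t'}$ for $t'>t$.

**Payoffs.** We list player 1's payoff according to the challenged bid. On $o$, it is $1/3$ if $y=0$ and $1/6$ otherwise. On the other bids, it is as follows.

| Hand | Against $y=0$ | Against $y=(j,\theta)$ |
|---|---|---|
| $i$ | $0$ on $e_i$, on $a_{t,f}$ with $t\ge i$, and on $d_{t,f}$ with $t<i$; otherwise $\frac12$ | $0$ |
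| $*$ | $\frac12+\frac1{2L}$ on each of $e_1,\dots,e_L$; otherwise $\frac12$ | $\theta/2$ on query $j$; $1-\theta$ on $a_{L,1}$; $0$ on $d_{t,f}$ with $t<L$; otherwise $1$ |
| $\circ$ | $0$ | $1$ on an announcement with $\omega_j\ne\theta$; otherwise $0$ |

For each $f$, the bids $a_{t,f}$ ordered by level satisfy (L1)–(L3). So player 1 has $s$ ladders.

**The value is $1/4$.** Player 2 holds player 1 to $1/4$ by opening with $o$. For the converse, let player 1 play as follows.

- Hand $\circ$ challenges at once.
- Hand $i$ answers $d_{t,f}$ with $a_{t,f}$ if $t<i$, and challenges otherwise.
- Hand $*$ answers $d_{t,f}$ with $a_{t,f}$ if $t<L$. On query $j'$, it challenges with probability $(1+\omega_{j'})/2$ and otherwise bids $a_{L,1}$.

Against $y=0$, this earns $1/3$. Indeed, whenever $e_i$ is bid, hands $i$ and $*$ are both still in play, and their expected loss and gain cancel. Against $(j,\theta)$, a false announcement gives player 1 at least $1/3$ through hand $\circ$. After a true announcement, hand $*$ earns at least $1/2$ in expectation, which gives at least $1/6$ overall.

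**Play must be long.** Let $\sigma_1$ be a strategy of $\Gamma^r$ with $G(\sigma_1)=1/4-\eta$. Either group of player 2's hands can open with $o$. Therefore $\sigma_1$ earns at least $1/3-2\eta$ against every plan for $y=0$, and at least $1/6-2\eta$ against every plan for $y\ne0$.

Say that player 2 *creeps* if she announces independent bits, each equal to 1 with probability $2/3$, and then always makes the lowest legal $d$-bid. Let $\alpha_i$ be the probability that hand $*$ bids $a_{i-1,s}$ against creeping.

Let $y=0$ creep until player 1 either bids $a_{i-1,s}$ or reaches a level of at least $i$. She bids $e_i$ in the first case and challenges in the second. Hand $i$ then earns zero, so player 1 earns at most $1/3-(1-\alpha_i)/(6L)$. Hence $1-\alpha_i\le12L\eta$ for every $i$.

By Markov's inequality, with probability at least $1-24L\eta$, hand $*$ makes at least $L/2$ of the bids $a_{0,s},\dots,a_{L-1,s}$. It then makes at least $sL/2\ge r$ bids before any query.

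**Long play forgets the announcement.** Let $y=(j,\theta)$ creep with $\omega_j=\theta$ and use query $j$. Let $Z$ be the set of bids that hand $*$ makes before any query. It takes at most $2^{sL+1}$ values, and $j$ is independent of $(\omega,Z)$. Since the bits of $\omega$ are independent, the mutual information in nats satisfies
$$I(\theta;Z,j)=\frac1J\sum_{j'}I(\omega_{j'};Z)\le\frac{H(Z)}J\le\frac1{72}.$$
By Pinsker's inequality, the joint law of $\theta$ and $(Z,j)$ is within $1/12$ in total variation of the product of its marginals.

When $|Z|\ge r$, the announcement has left the window before any query. The ending then depends only on $(Z,j)$ and fresh randomness. If $\theta$ were independent of $(Z,j)$, each possible ending would pay at most $1/3$ in expectation, because $\mathbb E[\theta/2]=\mathbb E[1-\theta]=1/3$. Thus hand $*$ earns at most $1/3+1/12+24L\eta$, and the other hands earn zero. It follows that
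$$\frac16-2\eta\le\frac13\Big(\frac5{12}+24L\eta\Big).$$
This gives $\eta\ge1/(360L)$. Since $L\le4r/s$, we obtain $\eta\ge s/(1440\,r)$. ∎
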